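# High SNR Consistent Compressive Sensing in Polynomial Time at the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive subset search is high signal to noise ratio (SNR) consistent under a spark condition. The known polynomial time algorithms need far stronger conditions on the design matrix and have an error floor when these fail. This paper closes the gap for almost every signal. We give a deterministic polynomial time procedure that is high SNR consistent for every rational design matrix, every identifiable support, and all amplitudes that are linearly independent over the rationals. In particular, $k+1$ measurements suffice for $k$-sparse signals. For continuously distributed amplitudes, the required SNR in decibels is polynomial in the problem size. Under a spark condition, it is within a small constant factor of what any procedure needs in the worst case, as the bit length of the matrix grows. Neither the sparsity nor the noise variance has to be known. As consequences, we obtain polynomial time recovery at the identifiability limit for random sign matrices, and from any $k+1$ Fourier samples of prime length.

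## I. Introduction

Consider the regression model $\mathbf y=\mathbf X\beta+\mathbf w$, where $\mathbf X$ is a known $n\times p$ matrix, $n\le p$, and $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. A subset selection procedure (SSP) returns an estimate $\hat{\mathcal I}$ of the support $\mathcal I=\operatorname{supp}(\beta)$. We write $k=|\mathcal I|$, assume $1\le k<p$, and call the entries of $\beta_{\mathcal I}$ the amplitudes. An SSP is high SNR consistent if $PE=\mathbb P(\hat{\mathcal I}\ne\mathcal I)$ tends to zero with $\sigma$.

Kallummil and Kalyani [1] studied this property in compressive sensing, and their guarantees fall into two groups. Suitably tuned, $l_0$-penalized least squares is consistent whenever $\operatorname{spark}(\mathbf X)>2k$, but it searches exponentially many subsets. LASSO and orthogonal matching pursuit (OMP) run in polynomial time, but their guarantees require the much stronger exact recovery condition (ERC). On random matrices, their error probabilities level off however small the noise becomes.

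This leaves the question whether an efficient SSP can be consistent wherever exhaustive search is. We show that it can, for almost every signal, when the matrix has rational or algebraic entries.

### A. Notations used in this paper

$\mathbf X_j$ is column $j$ of $\mathbf X$, and $\mathbf X_{\mathcal J}$ is the submatrix of columns indexed by $\mathcal J$. Its column space is $\operatorname{col}(\mathbf X_{\mathcal J})$, the orthogonal projection onto that space is $\mathbf P_{\mathcal J}$, and $\mathbf P^\perp_{\mathcal J}=\mathbf I_n-\mathbf P_{\mathcal J}$. The spark is the least number of linearly dependent columns, or $n+1$ if there are none. We write $[p]=\{1,\dots,p\}$. Logarithms have base two, and $O(\cdot)$ hides absolute constants.

### B. Prior literature

High SNR consistency was first studied in model order selection [2]. Work following [1] removed the need to know $\sigma^2$ [3], [4], but retained either a condition on the matrix or an exhaustive search. Thresholding the LASSO weakens ERC to the success of noiseless basis pursuit [5], which still restricts the matrix.

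With unlimited computation, $k+1$ generic measurements determine almost every $k$-sparse vector [6]. Efficient decoders approach this count for specially designed matrices [7], [8]. For dense matrices with i.i.d. entries and continuous amplitudes, the known efficient methods use order $k\log(p/k)$ measurements, and the range below their threshold is known as the hard phase [7].

For arbitrary matrices the problem is NP-hard [9]. Chandrasekaran, Meka and Stavropoulos [10] handle arbitrary matrices when the support is random. Their sample size is of order at least $k^4$, and they bound the prediction error rather than recover the support. Kocaoglu et al. [11] exploit perturbed amplitudes for random Walsh–Hadamard samples, in time exponential in $k$.

Lattice reduction has been applied to regression when the amplitudes are discrete or come from a known finite set [12]–[14]. In related planted problems, its success is attributed to the discreteness of the signal [15]. Here the matrix is discrete and the amplitudes are continuous.

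Two ideas are borrowed.

- Nguyen and Stern [16] used lattice reduction to find vectors orthogonal to a hidden integer lattice from one of its points modulo a large integer. Notarnicola and Wiese [17] analysed this rigorously and also treated a noisy variant. The second assertion of Lemma 6 is a real-valued form of their argument.
- When $k$ independent snapshots are available, the support can be found by testing each column against the signal subspace [18], [19].

In effect, we use the digits of one high SNR observation in place of the $k$ snapshots.

### C. Contributions of this paper

Let $\mathbf X$ have integer entries and column norms at most $A$.

1. We construct a polynomial time SSP that is high SNR consistent whenever the true columns are independent, no other column lies in their span, and the amplitudes are rationally independent (Theorem 1). The condition on the columns is necessary (Theorem 3).
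2. For amplitudes with bounded densities, it succeeds once $\log(1/\sigma)$ is of order $k^2\log(kA)+k\log p$. If $\operatorname{spark}(\mathbf X)>(r+1)k$ for a fixed integer $r\ge1$, the dependence on $A$ falls to $(1+1/r)k\log A$ (Theorem 2). Every SSP needs about $(k-1)\log A$ in the worst case (Theorem 4).
3. Polynomial time and a polynomial threshold persist when $\sigma^2$ is unknown (Theorem 5) and when the matrix has algebraic entries (Theorem 6).

To our knowledge, these are the first polynomial time guarantees at the identifiability limit for arbitrary such matrices. They concern very high SNR. On a well conditioned matrix, exhaustive search tolerates much more noise than our bounds allow. The matrix must also be exact, since rounding a general real matrix introduces too much error.

### D. Organization of paper

Section II collects preliminaries. Section III presents the procedure and sufficient conditions, and Section IV gives necessary conditions. Section V treats unknown noise variance. Section VI treats random sign and Fourier matrices.

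## II. Mathematical preliminaries

### A. Qualifiers for the design matrix

Until Section VI-B, $\mathbf X$ has integer entries and nonzero columns with $\|\mathbf X_j\|_2\le A$, where $A\ge2$. Column scalings can be absorbed into $\beta$, so this includes all rational matrices with nonzero columns and their unit norm versions.

**Definition 1.** The support $\mathcal I$ is *identifiable* if $\mathbf X_{\mathcal I\cup\{j\}}$ has full column rank for every $j\notin\mathcal I$.

Identifiability forces $n\ge k+1$. It follows from $\operatorname{spark}(\mathbf X)>k+1$, and hence from $\operatorname{spark}(\mathbf X)>2k$. It also follows from ERC, because a unit vector that is a combination of unit vectors has coefficients of $l_1$ norm at least one.

For independent columns, put $\operatorname{vol}(\mathcal J)=\det(\mathbf X_{\mathcal J}^T\mathbf X_{\mathcal J})^{1/2}$. Integrality and Hadamard's inequality give
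$$1\le \operatorname{vol}(\mathcal J)\le A^{|\mathcal J|}.\tag{1}$$

**Lemma 1.** If $\mathbf X_i\notin\operatorname{col}(\mathbf X_{\mathcal J})$, then $\|\mathbf P^\perp_{\mathcal J}\mathbf X_i\|_2\ge A^{-|\mathcal J|}$.

*Proof.* Let $\mathcal J'\subseteq\mathcal J$ index a basis of $\operatorname{col}(\mathbf X_{\mathcal J})$. The distance equals $\operatorname{vol}(\mathcal J'\cup\{i\})/\operatorname{vol}(\mathcal J')$. Apply (1). ∎

### B. Qualifiers for the regression vector

**Definition 2.** For $H\ge1$, let
$$\Delta(H)=\min\{|\mathbf z^T\beta_{\mathcal I}|:\ \mathbf z\in\mathbb Z^k,\ 0<\|\mathbf z\|_\infty\le H\}.$$
The vector $\beta$ is *generic* if $\Delta(H)>0$ for all $H$, that is, if its amplitudes are linearly independent over $\mathbb Q$.

The nongeneric amplitude vectors lie in countably many hyperplanes, so they have Lebesgue measure zero.

**Definition 3.** For $\rho\ge1$, the amplitudes are *$\rho$-smooth* if they are independent of one another and of $\mathbf w$, and each has a density bounded by $\rho$. In this model $PE$ includes the average over amplitudes.

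Arbitrary amplitudes become smooth after a small Gaussian perturbation. Our thresholds depend on $\log\rho$, so the perturbation may be exponentially small.

**Lemma 2.** For $\rho$-smooth amplitudes, $\mathbb P(\Delta(H)\le\epsilon)\le 2k(3H)^{k-1}\rho\epsilon$.

*Proof.* For $k=1$, $\Delta(H)$ is the magnitude of the amplitude and the claim is immediate. Let $k\ge2$ and $\|\mathbf z\|_\infty=h$. Condition on all amplitudes except one whose coefficient has magnitude $h$. This gives $\mathbb P(|\mathbf z^T\beta_{\mathcal I}|\le\epsilon)\le2\rho\epsilon/h$. Up to sign, there are at most $k(3h)^{k-1}$ such vectors. Sum over $h$, using $\sum_{h\le H}h^{k-2}\le H^{k-1}$. ∎

Say that $\mathcal J$ *covers* $\mathcal I$ if $\operatorname{col}(\mathbf X_{\mathcal I})\subseteq\operatorname{col}(\mathbf X_{\mathcal J})$.

**Lemma 3.**

(a) If $\mathcal I$ is identifiable and $\mathcal J\ne\mathcal I$ covers $\mathcal I$, then $|\mathcal J|>k$.

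(b) If $\mathcal J$ does not cover $\mathcal I$ and $\beta$ is generic, then $\mathbf P_{\mathcal J}^\perp\mathbf X\beta\ne\mathbf 0$.

(c) If $\mathcal J$ does not cover $\mathcal I$ and the amplitudes are $\rho$-smooth, then for every fixed $\mathbf u$ and $x>0$,
$$\mathbb P\big(\|\mathbf P_{\mathcal J}^\perp(\mathbf X\beta+\mathbf u)\|_2\le x\big)\le2\rho xA^{|\mathcal J|}.$$

*Proof.* (a) If $|\mathcal J|\le k$, comparing dimensions gives $|\mathcal J|=k$ and equal column spaces. A column in $\mathcal J\setminus\mathcal I$ then contradicts identifiability.

(b) The rational matrix $\mathbf P_{\mathcal J}^\perp\mathbf X_{\mathcal I}$ has a nonzero row, which cannot annihilate $\beta_{\mathcal I}$.

(c) Choose $i\in\mathcal I$ with $\mathbf X_i\notin\operatorname{col}(\mathbf X_{\mathcal J})$ and condition on the other amplitudes. By Lemma 1, the event confines $\beta_i$ to an interval of length at most $2xA^{|\mathcal J|}$. ∎

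### C. Standard results on lattices

**Lemma 4** (Siegel's lemma [20, Lemma 2.9.1]). Let $m>k$. A $k\times m$ integer matrix with entries of magnitude at most $A$ has a nonzero integer null vector $\mathbf u$ with $\|\mathbf u\|_\infty\le(mA)^{k/(m-k)}$.

**Lemma 5** (LLL algorithm [21]). Given $m$ independent integer vectors, one can find in deterministic polynomial time a nonzero vector of the lattice they generate, of length at most $2^{(m-1)/2}$ times the shortest nonzero length.

### D. Model of computation

An SSP reads $\mathbf X$ and the truncated observation $\bar{\mathbf y}=2^{-B}\lfloor2^B\mathbf y\rfloor$. Throughout, $2^{-B}\le\sigma\le1$. The effective noise $\bar{\mathbf w}=\bar{\mathbf y}-\mathbf X\beta$ satisfies
$$\|\bar{\mathbf w}\|_2\le\|\mathbf w\|_2+\sqrt n\,2^{-B}.\tag{2}$$
Polynomial time means polynomial in the bit length of the input.

This length grows as $\sigma\to0$, and exhaustive search would count as polynomial once $B$ exceeded $2^p$. A meaningful guarantee must therefore take effect while $\log(1/\sigma)$ is still polynomial in the problem size. Theorems 2, 5 and 6 have this form.

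## III. High SNR consistency of a lattice based SSP

An integer vector $\mathbf v$ orthogonal to the true columns makes $\mathbf v^T\mathbf y$ small. Conversely, $\mathbf v^T\mathbf X\beta$ is an integer combination of the amplitudes. If $\mathbf v$ is short and this combination is sufficiently small, all its coefficients must vanish. Short integer vectors nearly orthogonal to $\mathbf y$ therefore give exact tests for the support.

### A. The procedure

For $2\le m\le n$ and $0\le t\le B$, define the routine $\mathrm{Sieve}(m,t)$ as follows.

- **Step 1:** Compute $\mathbf q=\lfloor2^t\bar{\mathbf y}\rfloor=\lfloor2^t\mathbf y\rfloor$. Set $\mathcal T=[m-1]$, $\mathcal C=[p]$ and $i=m$.
- **Step 2:** Add $i$ to $\mathcal T$. Apply Lemma 5 to the rank $m$ lattice
$$\{(\mathbf v_{\mathcal T},\mathbf v^T\mathbf q):\ \mathbf v\in\mathbb Z^n,\ \operatorname{supp}(\mathbf v)\subseteq\mathcal T\},$$
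obtaining some $\mathbf v\ne\mathbf 0$.
- **Step 3:** Delete from $\mathcal C$ every $j$ with $\mathbf v^T\mathbf X_j\ne0$. Delete from $\mathcal T$ the least index of $\operatorname{supp}(\mathbf v)$.
- **Step 4:** If $i<n$, increase $i$ by one and return to Step 2. Otherwise output $\mathcal C$.

Fix an integer $r\ge1$. The value $r=1$ suffices for everything except the sharper constant in Theorem 2(b).

Build a list $\mathcal L$, starting from $\{\emptyset\}$, by running the sieve for all $m$ and $t$. Whenever the output satisfies that $\mathbf X_{\mathcal C}$ has full column rank, consider each $\mathcal D\subseteq\mathcal C$ with $|\mathcal D|\le r(r+1)$. Regress $\bar{\mathbf y}$ on $\mathbf X_{\mathcal C\setminus\mathcal D}$ by least squares, order the indices by decreasing coefficient magnitude, and add every initial segment to $\mathcal L$.

The list has at most $1+(B+1)n^{r(r+1)+2}$ members. For fixed $r$ it is computed in polynomial time with exact rational arithmetic, using neither $k$ nor $\sigma$.

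The *lattice-$l_0$* SSP minimizes the $l_0$ criterion of [1] over this list:
$$\hat{\mathcal I}=\arg\min_{\mathcal J\in\mathcal L}F(\mathcal J),\qquad F(\mathcal J)=\|\mathbf P^\perp_{\mathcal J}\bar{\mathbf y}\|_2^2+\sigma^2\Gamma_0|\mathcal J|.$$
The penalty $\sigma^2\Gamma_0$ is supplied as a rational input.

### B. Sufficient conditions

For $m>k$, put
$$R_m=3m\,2^{m/2}(mA)^{k/(m-k)}.$$

**Lemma 6.** The output of $\mathrm{Sieve}(m,t)$ always satisfies $\operatorname{rank}(\mathbf X_{\mathcal C})\le m-1$. If $m>k$ and $\mathbf w$ is any vector with
$$\|\mathbf w\|_\infty\le2^{-t}<\frac{\Delta(AR_m)}{3mR_m},\tag{3}$$
then $\mathcal I\subseteq\mathcal C$. If, in addition, $m=k+1$ and $\mathcal I$ is identifiable, then $\mathcal C=\mathcal I$ and $\mathcal I\in\mathcal L$.

*Proof.* Each vector from Step 2 is nonzero at the index deleted in Step 3, and all later vectors vanish at that index. The $n-m+1$ vectors are therefore independent. All are orthogonal to $\mathbf X_{\mathcal C}$, which proves the rank bound.

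Assume (3) and write $\mathbf q=2^t\mathbf X\beta+\mathbf e$, so that $\|\mathbf e\|_\infty\le2$. Consider any execution of Step 2. By Lemma 4, there is a nonzero integer vector $\mathbf u$, supported in $\mathcal T$, with $\mathbf X_{\mathcal I}^T\mathbf u=\mathbf 0$ and $\|\mathbf u\|_\infty\le(mA)^{k/(m-k)}$. Since $\mathbf u^T\mathbf q=\mathbf u^T\mathbf e$, its lattice vector has length at most
$$\sqrt{m+4m^2}\,\|\mathbf u\|_\infty\le3m\|\mathbf u\|_\infty.$$
By Lemma 5, the vector found satisfies $\|\mathbf v\|_2\le R_m$ and $|\mathbf v^T\mathbf q|\le R_m$.

The integer vector $\mathbf z=\mathbf X_{\mathcal I}^T\mathbf v$ has $\|\mathbf z\|_\infty\le AR_m$, and
$$2^t|\mathbf z^T\beta_{\mathcal I}|\le|\mathbf v^T\mathbf q|+|\mathbf v^T\mathbf e|\le(1+2\sqrt m)R_m\le3mR_m.$$
By (3), $|\mathbf z^T\beta_{\mathcal I}|<\Delta(AR_m)$, which forces $\mathbf z=\mathbf 0$. Thus no index of $\mathcal I$ is ever deleted.

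If $m=k+1$, then $\operatorname{rank}(\mathbf X_{\mathcal C})\le k$, and identifiability gives $\mathcal C=\mathcal I$. This set enters the list as the full segment for $\mathcal D=\emptyset$. ∎

Next let
$$\gamma=\min\{\|\mathbf P^\perp_{\mathcal J}\mathbf X\beta\|_2:\ |\mathcal J|\le k,\ \mathcal J\ne\mathcal I\}.$$

**Lemma 7.** If $\|\bar{\mathbf w}\|_2^2<\sigma^2\Gamma_0$ and $\gamma\ge3\sigma\sqrt{k\Gamma_0}$, then $\mathcal I$ is the unique minimizer of $F$ over all subsets.

*Proof.* Put $\lambda=\sigma^2\Gamma_0$. Then $F(\mathcal I)<(k+1)\lambda$. If $|\mathcal J|>k$, the penalty alone is at least $(k+1)\lambda$. For every other $\mathcal J\ne\mathcal I$,
$$F(\mathcal J)\ge(\gamma-\|\bar{\mathbf w}\|_2)^2\ge(3\sqrt k-1)^2\lambda\ge(k+1)\lambda.\qquad∎$$

**Theorem 1.** Let $\mathcal I$ be identifiable and $\beta$ generic. There is $c=c(\mathbf X,\beta)>0$ such that, for all sufficiently small $\sigma$,
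$$\mathbb P(\mathcal I\notin\mathcal L)\le2n\,e^{-c/\sigma^2}.\tag{4}$$
Moreover, lattice-$l_0$ is high SNR consistent if $\Gamma_0\to\infty$ and $\sigma^2\Gamma_0\to0$.

*Proof.* Take $m=k+1$. By genericity, some fixed $t\ge0$ satisfies the second inequality in (3). For small $\sigma$ we have $B\ge t$. The first inequality fails with probability at most $2n\exp(-4^{-t}/(2\sigma^2))$. Lemma 6 now gives (4).

Lemma 3(a) and (b) give $\gamma>0$, so the second condition of Lemma 7 eventually holds. By (2) and $\Gamma_0\to\infty$, the first holds with probability tending to one. When both hold and $\mathcal I\in\mathcal L$, the output is $\mathcal I$. ∎

*Remark 1.* Bound (4) does not involve the criterion. Restricting any subset selection criterion to $\mathcal L$ increases its error probability by at most $2ne^{-c/\sigma^2}$, with ties counted as errors. For comparison, the lower bound in [1, Remark 3] shows that the exhaustive $l_0$ rule has error probability $e^{-o(1/\sigma^2)}$ under the stated tuning. The cost of the restriction is of smaller order than that error.

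### C. The SNR required

**Theorem 2.** Let the amplitudes be $\rho$-smooth. Take $B=\lceil\log(1/\sigma)\rceil$ and $\Gamma_0=8n+4B$. Then lattice-$l_0$ satisfies
$$PE\le M\rho\,\sigma\sqrt{\log(2/\sigma)},$$
where $M$ can be chosen as follows.

(a) If $\mathcal I$ is identifiable, then $\log M=O\big(k^2\log(kA)+k\log p\big)$.

(b) If $\operatorname{spark}(\mathbf X)>(r+1)k$, then $\log M=(1+1/r)\,k\log A+O(rk^2+k\log p)$.

Part (b) uses a larger $m$. This provides shorter integer vectors but leaves extra columns in $\mathcal C$, which may be very ill conditioned. The next lemma shows that a bounded number of deletions repairs this.

**Lemma 8.** Let $m=(r+1)k$. Suppose $\mathcal I\subseteq\mathcal C$, $|\mathcal C|<m$, $\mathbf X_{\mathcal C}$ has full column rank, and
$$\min_{i\in\mathcal I}|\beta_i|>2mA^{k+k/r}\|\bar{\mathbf w}\|_2.\tag{5}$$
Then there is $\mathcal D\subseteq\mathcal C\setminus\mathcal I$ with $|\mathcal D|\le r(r+1)$ such that $\mathcal I$ indexes the $k$ least squares coefficients of largest magnitude on $\mathcal C\setminus\mathcal D$.

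*Proof.* Repeatedly delete a column outside $\mathcal I$ whose distance from the span of the other remaining columns is less than $A^{-k/r}$. Each deletion multiplies the volume by more than $A^{k/r}$. By (1), there are at most $mr/k=r(r+1)$ deletions.

Let $\mathcal I\cup\mathcal F$ be the remaining set, with $\mathcal F\cap\mathcal I=\emptyset$, and let $\hat\beta$ be the least squares estimate on it. Row $j$ of the pseudoinverse has norm equal to the reciprocal of the distance of column $j$ from the span of the others. Hence
$$|\hat\beta_j|\le A^{k/r}\|\bar{\mathbf w}\|_2\qquad(j\in\mathcal F).$$
Also,
$$\mathbf X_{\mathcal I}(\hat\beta_{\mathcal I}-\beta_{\mathcal I})=\mathbf P_{\mathcal I\cup\mathcal F}\bar{\mathbf w}-\mathbf X_{\mathcal F}\hat\beta_{\mathcal F},$$
and the right side has norm at most $mA^{1+k/r}\|\bar{\mathbf w}\|_2$. For $i\in\mathcal I$, apply $\mathbf P^\perp_{\mathcal I\setminus\{i\}}$ and Lemma 1 to obtain
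$$|\hat\beta_i-\beta_i|\le mA^{k+k/r}\|\bar{\mathbf w}\|_2.$$
By (5), each coefficient on $\mathcal I$ is larger in magnitude than each coefficient on $\mathcal F$. ∎

*Proof of Theorem 2.* Condition on $\mathbf w$ and put $\nu=\max(\|\mathbf w\|_\infty,2^{-B})$. If $\nu\le1$, then $t=\lfloor\log(1/\nu)\rfloor$ lies in $\{0,\dots,B\}$ and $\nu\le2^{-t}<2\nu$. For this $t$, condition (3) can fail only if $\Delta(AR_m)\le6mR_m\nu$.

By Lemma 2, the conditional probability that no $t$ satisfies (3) is at most $K_m\rho\nu$, where
$$K_m=4km\,A^{k-1}(3R_m)^k.$$
For $\nu>1$ this bound is trivial. Note that $\mathbb E\nu\le2\sigma\sqrt n$.

**Case (a).** Lemma 6 with $m=k+1$ gives
$$\mathbb P(\mathcal I\notin\mathcal L)\le2\sqrt n\,K_{k+1}\rho\sigma,\qquad\log K_{k+1}=O(k^2\log(kA)).\tag{6}$$
This step uses only $2^{-B}\le\sigma$.

**Case (b).** Take $m=(r+1)k$, which is at most $n$. Every $m$ columns are independent. The rank bound in Lemma 6 therefore forces $|\mathcal C|<m$, and $\mathbf X_{\mathcal C}$ has full column rank. By Lemmas 6 and 8, conditions (3) and (5) together imply $\mathcal I\in\mathcal L$.

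Since $\|\bar{\mathbf w}\|_2\le2\sqrt n\,\nu$, condition (5) fails with conditional probability at most $8km\sqrt n\,A^{k+k/r}\rho\nu$. Also $K_m\le2^{O(rk^2)}A^{k+k/r}$. Averaging over $\mathbf w$ gives
$$\mathbb P(\mathcal I\notin\mathcal L)\le n\,2^{O(rk^2)}A^{k+k/r}\rho\sigma.\tag{7}$$

**Selection from the list.** In both cases $\mathcal I$ is identifiable. We have $\sqrt{\Gamma_0}\ge2\sqrt n+\sqrt{2B}$. By (2) and Gaussian concentration,
$$\mathbb P(\|\bar{\mathbf w}\|_2^2\ge\sigma^2\Gamma_0)\le\mathbb P\big(\|\mathbf w\|_2\ge\sigma(\sqrt n+\sqrt{2B})\big)\le e^{-B}\le\sigma.$$
There are at most $(2p)^k$ subsets of size at most $k$. Lemma 3(a) and (c) give
$$\mathbb P(\gamma<3\sigma\sqrt{k\Gamma_0})\le6\rho\sigma\sqrt{k\Gamma_0}\,(2pA)^k.$$
By Lemma 7, $PE$ is at most the sum of these two probabilities and (6) or (7). The inequalities $\Gamma_0\le12n\log(2/\sigma)$ and $n\le p$ finish the proof. ∎

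## IV. Necessary conditions

### A. Necessity of identifiability

**Theorem 3.** Suppose $\mathcal I$ is not identifiable and $\beta$ is generic. Then $\mathbf X\beta=\mathbf X\beta'$ for a generic $\beta'$ with a different support of size at most $k$. No SSP is high SNR consistent for both.

*Proof.* Some $\mathcal J\ne\mathcal I$ indexes a basis of $\operatorname{col}(\mathbf X_{\mathcal I})$. If $\mathbf X_{\mathcal I}$ is rank deficient, take a maximal independent subset. Otherwise, a nonzero column outside $\mathcal I$ lies in this space and can be exchanged into the basis.

Define $\beta'$ on $\mathcal J$ by $\mathbf X\beta'=\mathbf X\beta$. Suppose $\mathbf z^T\beta'_{\mathcal J}=0$ for a rational $\mathbf z$. Choose a rational $\mathbf v$ with $\mathbf X_{\mathcal J}^T\mathbf v=\mathbf z$. Then $\mathbf v^T\mathbf X_{\mathcal I}\beta_{\mathcal I}=0$, and genericity gives $\mathbf X_{\mathcal I}^T\mathbf v=\mathbf 0$. The two column spaces agree, so $\mathbf z=\mathbf 0$. Thus $\beta'$ is generic with support $\mathcal J$, and both signals give $\mathbf y$ the same distribution. ∎

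### B. Necessity of the SNR

**Theorem 4.** Let $2\le k<n\le p$, and let $a\ge2p$ be an integer. There is an integer matrix with spark $n+1$ and column norms at most $a\sqrt n$, and there are two supports of size $k$, with the following property. If the amplitudes are independent standard Gaussians and $\sigma\ge2a^{-(k-1)}$, then every SSP has $PE\ge1/3$ on one of these supports.

*Proof.* Let $\mathbf e_i$ denote the coordinate vectors, and set
$$\mathbf X_i=a\mathbf e_i-\mathbf e_{i+1}\ \ (i<k),\qquad\mathbf X_k=\mathbf e_{k+1},\qquad\mathbf X_{k+1}=\mathbf e_{k+1}+\mathbf e_1.$$
Their integer combinations include $\mathbf e_1,\dots,\mathbf e_{k+1}$, so they are independent modulo every prime.

Choose a prime $\ell\in[p,2p]$ and an $n\times p$ Vandermonde matrix over $\mathbb F_\ell$ with distinct nodes. Multiply it on the left by an invertible matrix so that its first $k+1$ columns agree with ours modulo $\ell$. Lift the other columns to entries in $\{0,\dots,\ell-1\}$. Every $n\times n$ minor is nonzero modulo $\ell$, which gives the stated spark. The norm bound is immediate.

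Take $\mathcal I=[k]$ and $\mathcal J=[k-1]\cup\{k+1\}$. A telescoping sum gives
$$\mathbf X_{k+1}=\mathbf X_k+\sum_{i<k}a^{-i}\mathbf X_i+a^{-(k-1)}\mathbf e_k.$$
Under $\mathcal J$, with amplitudes $g_1,\dots,g_k$, it follows that
$$\mathbf y=\sum_{i<k}(g_i+a^{-i}g_k)\mathbf X_i+g_k\mathbf X_k+\big(\mathbf w+a^{-(k-1)}g_k\mathbf e_k\big).$$
Given $g_k$, this is the model under $\mathcal I$ with a mean shift in the Gaussian vector $(g_1,\dots,g_{k-1},\mathbf w)$. By the chain rule and data processing, the Kullback–Leibler divergence between the two laws of $\mathbf y$, in nats, is at most
$$\frac12\Big(\sum_{i\ge1}a^{-2i}+\frac{a^{-2(k-1)}}{\sigma^2}\Big)\le\frac12\Big(\frac1{35}+\frac14\Big)<\frac29.$$
Pinsker's inequality bounds their total variation distance by $1/3$. The two error probabilities therefore sum to at least $2/3$. ∎

*Remark 2.* Fix $k\ge2$, $r$, and $p\ge n\ge(r+1)k$. Take standard Gaussian amplitudes and let $A\to\infty$. To guarantee $PE\le1/4$ for all matrices and supports in Theorem 2(b), every SSP needs
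$$\log(1/\sigma)\ge(k-1-o(1))\log A.$$
Lattice-$l_0$ achieves this guarantee with $(k+k/r+o(1))\log A$. The ratio $(1+1/r)k/(k-1)$ approaches one for large $r$ and $k$. In this worst case sense, unlimited computation saves almost no SNR.

*Remark 3.* Genericity cannot simply be dropped, as the reduction of [9] shows. Let $\mathbf X$ be the incidence matrix of a family of distinct triples with exactly one exact cover $\mathcal I$, and let all amplitudes equal one. Then $\mathcal I$ is identifiable and is the unique sparsest support representing the all-ones vector. A polynomial time SSP succeeding at polynomial $\log(1/\sigma)$ would find the cover from simulated data. That problem is NP-hard under randomized reductions [22], [23].

## V. High SNR consistency without the noise variance

By Lemma 6, all members of $\mathcal L$ have size at most $n-1$. Define
$$E_{\mathcal J}=\|\mathbf P^\perp_{\mathcal J}\bar{\mathbf y}\|_2^2+4^{-B},\qquad\hat{\mathcal I}=\arg\min_{\mathcal J\in\mathcal L}E_{\mathcal J}^{\,n-|\mathcal J|}.\tag{8}$$
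The exponent $n-|\mathcal J|$ is familiar from high SNR forms of BIC; see [4]. Rule (8) uses only the matrix and the digits of the observation.

**Theorem 5.** Let $\mathcal I$ be identifiable. Rule (8) is high SNR consistent for every generic $\beta$. For $\rho$-smooth amplitudes and $0<\delta<1$, it has $PE\le\delta$ whenever
$$\log(1/\sigma)\ge C\big(n^2\log(pA)+n\log(\rho/\delta)\big),$$
where $C$ is an absolute constant.

*Proof.* For $0<x<1$, let $\mathcal E$ be the event that $\|\mathbf w\|_2\le\sigma/x$ and every $\mathcal J$ with $|\mathcal J|<n$ satisfies
$$\|\mathbf P_{\mathcal J}^\perp\mathbf y\|_2\ge\begin{cases}\sigma x&\text{if }\mathcal J\text{ covers }\mathcal I,\\ x&\text{otherwise.}\end{cases}$$
The truncation error gives
$$\|\mathbf P_{\mathcal J}^\perp\mathbf y\|_2^2\le2nE_{\mathcal J},\qquad E_{\mathcal I}\le2\|\mathbf w\|_2^2+(2n+1)\sigma^2.$$
Put $\kappa=5n/x^2$. On $\mathcal E$, the score of $\mathcal I$ is at most $\kappa^n\sigma^{2(n-k)}$. Every other covering set has more than $k$ elements by Lemma 3(a), so its score is at least $\kappa^{-n}\sigma^{2(n-k-1)}$. A noncovering set has score at least $\kappa^{-n}$. Hence (8) returns $\mathcal I$ if $\mathcal E$ holds, $\mathcal I\in\mathcal L$ and $\sigma<\kappa^{-n}$.

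The bound on $\|\mathbf w\|_2$ fails with probability at most $\sqrt n\,x$. For a covering set, $\mathbf P^\perp_{\mathcal J}\mathbf y=\mathbf P^\perp_{\mathcal J}\mathbf w$ and $\mathbf P^\perp_{\mathcal J}\ne\mathbf 0$, so its inequality fails with probability at most $x$.

For fixed generic $\beta$ and sufficiently small $x$, Lemma 3(b) shows that the remaining inequalities hold with probability tending to one. Use (4), let $\sigma\to0$, and then let $x\to0$. This proves consistency.

For smooth amplitudes, Lemma 3(c), applied conditionally on $\mathbf w$, and a union bound give $\mathbb P(\mathcal E^c)\le3\rho(2pA)^nx$. Take $x=\delta/(6\rho(2pA)^n)$. For large enough $C$, the hypothesis ensures $\sigma<\kappa^{-n}$ and makes (6) at most $\delta/2$. ∎

## VI. Random sign and Fourier matrices

### A. Random sign matrices

**Corollary 1.** Let $\mathbf X$ have independent uniform $\pm1$ entries, with $n\ge k+1$. Fix any support, and take $\rho$-smooth amplitudes independent of $\mathbf X$. With the tuning of Theorem 2,
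$$PE\le p\big(\tfrac12+o(1)\big)^n+2^{O(k^2\log n+k\log p)}\rho\sigma\sqrt{\log(2/\sigma)},$$
where $o(1)$ tends to zero as $n\to\infty$.

*Proof.* Tikhomirov [24] proved that an $n\times n$ random sign matrix is singular with probability $(1/2+o(1))^n$. This also bounds the probability that $k+1\le n$ random sign columns are dependent. A union bound over $j\notin\mathcal I$ bounds the probability that $\mathcal I$ is not identifiable. Otherwise apply Theorem 2(a) with $A=n$. ∎

For any fixed $\epsilon>0$, therefore,
$$n=\max\{k+1,\lceil(1+\epsilon)\log p\rceil\}$$
measurements suffice in polynomial time as $p\to\infty$, with $\log(1/\sigma)$ polynomial in $p$ and $\log\rho$.

Both terms are needed for identifiability. It fails if $n\le k$. If $k<n\le(1-\epsilon)\log p$, a true column is duplicated outside $\mathcal I$ with probability tending to one. Thus, for sign matrices and smooth amplitudes, the hard phase disappears in the high SNR limit.

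### B. Algebraic entries and Fourier samples

Let $\theta\in\mathbb C$ be a root of a monic irreducible integer polynomial of degree $d$. Suppose each entry of $\mathbf X$ is given by its $d$ integer coordinates in the basis $1,\theta,\dots,\theta^{d-1}$. Let $N$ be the total bit length of these coordinates, the polynomial, and a rational disc isolating $\theta$. Identifiability now refers to rank over $\mathbb C$.

**Theorem 6.** Let $\mathcal I$ be identifiable. Suppose the $2k$ real and imaginary parts of the amplitudes are $\rho$-smooth, and the real and imaginary parts of the noise are i.i.d. $\mathcal N(0,\sigma^2)$. Given $k$, $\rho$ and $\delta\in(0,1)$, a polynomial time SSP achieves $PE\le\delta$ whenever
$$\log(1/\sigma)\ge\operatorname{poly}(N)+2\log(\rho/\delta),$$
for a universal polynomial.

*Proof.* For $0\le s,u<d$, define an $nd\times pd$ integer matrix $\tilde{\mathbf X}$ by
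$$\theta^s\mathbf X_{a,j}=\sum_u\tilde{\mathbf X}_{(a,s),(j,u)}\theta^u.$$
Its entries have $\operatorname{poly}(N)$ bits. Put
$$\tilde y_{(a,s)}=\operatorname{Re}(\theta^sy_a),\qquad\tilde\beta_{(j,u)}=\operatorname{Re}(\theta^u\beta_j).$$
All conjugates of $\theta$ have modulus at most $2^N$. Hence $\tilde{\mathbf y}=\tilde{\mathbf X}\tilde\beta+\tilde{\mathbf w}$ with $\|\tilde{\mathbf w}\|_\infty\le2^{Nd}\|\mathbf w\|_2$. Almost surely, $\tilde\beta$ has support $\tilde{\mathcal I}=\mathcal I\times\{0,\dots,d-1\}$.

First we check identifiability. For $j\notin\mathcal I$, the map
$$\mathbf X_{\mathcal I\cup\{j\}}^T:\mathbb Q(\theta)^n\to\mathbb Q(\theta)^{k+1}$$
is onto. Its matrix over $\mathbb Q$ is the transpose of the corresponding $(k+1)d$ columns of $\tilde{\mathbf X}$. Those columns are therefore independent, and $\tilde{\mathcal I}$ is identifiable.

Next we bound $\Delta(H)$ for $\tilde\beta$. For a nonzero integer vector $\mathbf z$ with $\|\mathbf z\|_\infty\le H$,
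$$\mathbf z^T\tilde\beta_{\tilde{\mathcal I}}=\operatorname{Re}\sum_{j\in\mathcal I}\alpha_j\beta_j,\qquad\alpha_j=\sum_u z_{(j,u)}\theta^u.$$
Some $\alpha_j$ is a nonzero algebraic integer. The product of its images under the $d$ embeddings of $\mathbb Q(\theta)$ is a nonzero integer, and each image has modulus at most $dH2^{Nd}$. Thus $|\alpha_j|\ge(dH2^{Nd})^{-d}$.

The real or the imaginary part of $\beta_j$ enters with a coefficient of magnitude at least $|\alpha_j|/2$. Conditioning on all other parts and taking a union bound over $\mathbf z$ gives
$$\mathbb P(\Delta(H)\le\epsilon)\le4\rho\epsilon\,(3H)^{kd}(dH2^{Nd})^d.$$

Apply Lemma 6 to the new model, with sparsity $kd$ and $m=kd+1\le nd$. Its parameters $A$ and $R_m$ are at most $2^{\operatorname{poly}(N)}$. For a suitable integer $t=\operatorname{poly}(N)+\lceil\log(\rho/\delta)\rceil$, the second inequality in (3) therefore fails with probability at most $\delta/2$.

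From the truncated data we can compute $\tilde{\mathbf y}$ in polynomial time, with error at most $2^{\operatorname{poly}(N)}2^{-B}$. Lemma 6 allows this error to be counted as noise. By Markov's inequality, the first inequality in (3) fails with probability at most $2^{t+\operatorname{poly}(N)}\sigma$, which is at most $\delta/2$ under the hypothesis. When both inequalities hold, the sieve returns $\tilde{\mathcal I}$, and this determines $\mathcal I$. ∎

**Corollary 2.** Let $p$ be prime, and let $\mathbf X$ consist of any $k+1$ rows of the $p\times p$ Fourier matrix. Under the amplitude and noise model of Theorem 6, every support of size $k$ is recovered in polynomial time with $PE\le\delta$ whenever $\log(1/\sigma)\ge\operatorname{poly}(p)+2\log(\rho/\delta)$.

*Proof.* Chebotarëv's theorem states that every square submatrix of this Fourier matrix is nonsingular [25]. Hence every support of size $k$ is identifiable. Apply Theorem 6 with $\theta=e^{2\pi i/p}$, for which $N$ is polynomial in $p$. ∎

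For comparison, [26, Theorem 1.1] recovers every $k$-sparse signal from any $2k$ such samples, but by combinatorial search.

## VII. Conclusion

For rational design matrices and almost every choice of amplitudes, identifiability alone allows high SNR consistent subset selection in polynomial time. The error floor that arises when ERC fails on an identifiable support can therefore be removed without exhaustive search. Under a spark condition, the SNR used is also close to the best worst case value for matrices with long entries. Two questions remain open: whether the same holds for general real matrices, and whether the quadratic dependence of $\log(1/\sigma)$ on $k$ can be reduced when the entries are bounded.
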